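# Coherence of Spectral Directions on the Grid Patches of Bounded-Genus Graphs

Claude

*Autonomous unpublished manuscript*

*A doubling inequality for eigenvectors, and convolutions beyond the rectangle*

## Abstract

Directional graph networks steer their messages along normalized gradients of Laplacian eigenvectors. These fields are known to give convolutions on a rectangular grid, where the eigenvectors are explicit. We study them on square-grid patches of an otherwise arbitrary connected unweighted graph drawn on an orientable surface of genus $g$. Counting only centres of patches of radius $R$, we prove that the direction field of the $k$-th eigenvector turns by $O(\sqrt k\,(k+g+\log R)/R)$ per unit volume of the graph. The bound does not depend on the size of the graph, on spectral gaps or on the amplitude of the eigenvector. For fixed $k$ and $g$, directional aggregation is therefore asymptotically a local convolution on graphs that locally resemble the grid. Neither $k$ nor $g$ can be removed from the bound.

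The main tool is a doubling inequality for solutions of a discrete Schrödinger equation with at most $k$ negative eigenvalues. On a grid patch with uniformly elliptic weights, a small potential and radius at least $C(k+g+1)$, a solution grows by at most $e^{C(k+g+1)}$ between two concentric boxes of fixed proportions. The linear dependence on $k$ is optimal.

## 1 Introduction

A convolutional neural network (CNN) applies the same anisotropic stencil at neighbouring pixels. Directional graph networks (DGNs), introduced by Beaini et al. [2], seek this behaviour on graphs. They take the gradient of a low-frequency Laplacian eigenvector, normalize it separately at each node, and use the result as a stencil. Their justification is a computation on the rectangular grid, whose eigenvectors are cosines.

However, a graph may look like a grid around most of its nodes and still have holes, narrow passages, cone points or arbitrary attachments. An eigenvector depends on all of these. It is then unclear whether neighbouring nodes receive similar stencils. A small eigenvalue does not settle the question. It gives smoothness in the mean square, while an eigenvector can be exponentially small on large regions [13]. The normalization in a DGN gives these regions the same importance as all others. What is needed is a bound on the variation of the gradient *relative to its local size*, which is a unique continuation problem. Discrete harmonic functions obey no such bound in general: they can vanish on a large box without vanishing nearby.

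We show that the index of the eigenvector and the genus of the graph supply the missing control. In a grid patch that is small compared with the wavelength and large compared with $k+g$, the $k$-th eigenvector has a doubling constant of at most $e^{C(k+g)}$, whatever lies outside the patch. This can be read as a Harnack inequality for eigenvectors that change sign.

We then prove that, for fixed $k$ and $g$, only a small proportion of the nodes can lie deep inside a grid patch and disagree with their neighbours about the direction. This extends the link between DGNs and CNNs from rectangles to all planar graphs that locally resemble the square grid. The topological assumption matters. Without it, the direction given by a simple Fiedler vector can jump at almost every node of a graph that looks like the grid almost everywhere.

## 2 Theoretical development

### 2.1 Intuitive overview

A harmonic function in two dimensions can only grow quickly by oscillating, as $e^{Nx}\cos Ny$ does. Growth by a factor $e^N$ thus produces about $N$ ridges of alternating sign, which start from a curve where the function is comparatively small.

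Cutting the eigenvector along this curve costs little energy. Once they are cut, the ridges cannot all reconnect elsewhere, because positive and negative paths do not cross. About $N-2g$ separate pieces remain. Smoothing the borders of these pieces gains more energy than the cut has cost. This gives many independent functions with Rayleigh quotient below $\lambda_k$, and there can be at most $k$ of them.

Directions require a second argument, since the gradient may oscillate while the eigenvector stays near a nonzero constant. In that case the ridges lead to separate hills of large volume, and we show that few patches can have such hills.

### 2.2 Overview of the theoretical contributions

**Growth in a patch.** We bound the doubling constant by the index and the genus, and deduce a local bound on the sign cut.

**Coherence of the directions.** We bound the total variation of the normalized gradient over the centres of grid patches.

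**Generalization of CNNs.** We deduce that products of directional aggregators are close, on average over these centres, to convolutions.

**Limits.** We give examples showing the roles of the index, the genus and the radius.

### 2.3 Patches and directions in a graph

Let $G=(V,E)$ be a finite connected simple graph, drawn without crossings on a closed orientable surface $\Sigma$ of genus $g$. Planar graphs have $g=0$. Write $S_r=[-r,r]^2$ and $Q_r=S_r\cap\mathbb Z^2$.

**Definition 1 (Patch).** A patch of radius $R\in\mathbb N$ is an embedded copy of $S_R$ in $\Sigma$ that meets the drawing of $G$ exactly in the grid graph on $Q_R$. We denote by $Z_R$ the set of centres of such patches.

Let $L=D-A$ be the Laplacian, and let $M$ be either the identity or the degree matrix $D$. The problem $L\phi=\lambda M\phi$ has eigenvalues $0=\lambda_0<\lambda_1\le\lambda_2\le\cdots$. We write $\phi_k$ for *any* real eigenvector of $\lambda_k$, so multiplicities are allowed. The volume of a set of nodes is $\operatorname{vol}(P)=\sum_{x\in P}M_{xx}$. Thus $\operatorname{vol}(G)$ is $|V|$ or $2|E|$.

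Fix $\epsilon\ge0$. At an interior node $x$ of a patch, the gradient of $\phi$ and its normalization are
$$F(x)=\big(\phi(x+e)-\phi(x)\big)_{e\in\{\pm e_1,\pm e_2\}},\qquad \hat F(x)=\frac{F(x)}{|F(x)|_1+\epsilon},$$
with $0/0=0$. The aggregators of [2] are
$$(B_{av}f)(x)=\sum_e|\hat F(x)_e|\,f(x+e),\qquad (B_{dx}f)(x)=\sum_e\hat F(x)_e\big(f(x+e)-f(x)\big).$$

**Definition 2 (Turning).** For $x\in Z_3$, set
$$\operatorname{turn}_\phi(x)=\sum_{y\sim x}|\hat F(y)-\hat F(x)|_1 .$$

This number is at most $8$. It does not depend on the patch, since the drawing determines which edges at adjacent nodes are parallel.

### 2.4 Growth of an eigenvector in a patch

The first theorem holds for any Schrödinger operator
$$(Hf)(x)=\sum_{y\sim x}w_{xy}\big(f(x)-f(y)\big)+U(x)f(x),\qquad w_{xy}=w_{yx}>0,\quad U(x)\in\mathbb R .$$
An example is $L-\lambda_kM$, which has at most $k$ negative eigenvalues.

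**Theorem 2.1 (Doubling inequality).** *For every $\Lambda\ge1$ there are $C,c>0$ with the following property. Let $H$ have at most $k$ negative eigenvalues, and let $H\phi=0$. Consider a patch of radius $10R$ with $\Lambda^{-1}\le w\le\Lambda$ on its edges and $|U|\le cR^{-2}$ at its interior nodes. If $R\ge C(k+g+1)$, then*
$$\max_{Q_{3R}}|\phi|\le e^{C(k+g+1)}\max_{Q_R}|\phi| .$$

The weights, degrees and potential outside the patch are unrestricted. The proof is in appendix A.2. A first consequence, proved in appendix A.3, concerns the cut used in spectral partitioning.

**Theorem 2.2 (Local size of the sign cut).** *There are absolute constants $C,c>0$ such that, for $k\ge1$ and any patch of radius $10R$ with $\lambda_kR^2\le c$, at most $C(k+g)R$ edges of $Q_R$ join nodes at which $\phi_k$ has different signs.*

### 2.5 Coherence of the directions

**Theorem 2.3 (Coherence).** *There is an absolute constant $C$ such that, for all $k\ge1$, $R\ge3$ and $\epsilon\ge0$,*
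$$\frac1{\operatorname{vol}(G)}\sum_{x\in Z_R}\operatorname{turn}_{\phi_k}(x)\le C\,\frac{\sqrt k\,(k+g+\log R)}{R}.$$

The proof is in appendix A.4. For a Fiedler vector of a planar graph the bound is $C\log R/R$, however large the graph is compared with its patches.

### 2.6 Generalization of the convolution beyond the rectangle

Let $B$ be a product of $\rho$ matrices of type $B_{av}$ or $B_{dx}$, built from any of $\phi_1,\dots,\phi_k$. For a centre $x$, replace each factor by the translation-invariant matrix on $\mathbb Z^2$ that has the same row at $x$. The resulting product $B^x$ is a convolution of radius at most $\rho$.

**Corollary 2.4 (Directional kernels are local convolutions).** *For $R\ge2\rho+6$,*
$$\frac1{\operatorname{vol}(G)}\sum_{x\in Z_R}\big|B_{x,:}-B^x_{x,:}\big|_1\le C_\rho\,\frac{\sqrt k\,(k+g+\log R)}{R},$$
*where $C_\rho$ depends only on $\rho$.*

### 2.7 Limits of coherence

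**Theorem 2.5 (Lower bounds).** *Take $M$ to be the identity and $\epsilon=0$. There are an absolute constant $c'>0$ and graphs of maximum degree $4$ as follows.*

*(a) For $1\le k\le R$ and $R\ge3$, a planar graph with a patch of radius $10R$ on which $L-\lambda_kM$ meets the weight and potential conditions of theorem 2.1, and $\max_{Q_{3R}}|\phi_k|\ge\frac12e^{c'k}\max_{Q_R}|\phi_k|>0$. For $k=1$, the left side of theorem 2.3 is at least $c'/R$.*

*(b) For every large power of two $a$, arbitrarily large planar graphs with an eigenvector $\phi_k$, $k\le2a$, such that for every $R\ge3$ a fraction $1-O(R/\sqrt a)$ of the nodes lie in $Z_R$ and have turning at least $c'$.*

*(c) For the same $a$, arbitrarily large graphs drawn with genus at most $a$ for which $\lambda_1$ is simple and the conclusion of (b) holds with $k=1$.*

Coherence can therefore fail when either the index or the genus tends to infinity, however slowly. The constructions are in appendix A.6.

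## 3 Comparison to the literature

Cheng [7] combined Courant's theorem with the topology of a surface to bound the vanishing order of an eigenfunction by its index and the genus. Colin de Verdière [8] related eigenvalue multiplicity to planarity of graphs, and Lin, Lippner, Mangoubi and Yau [14] adapted Cheng's argument to graphs of genus $g$. These arguments concern exact zeros. Theorem 2.1 keeps their topological step and replaces vanishing by growth.

On a smooth closed manifold, Donnelly and Fefferman [11] bound the doubling constant by $e^{C\sqrt\lambda}$, where $C$ depends on the whole metric. In theorem 2.1 the exterior of the patch enters only through $k$ and $g$.

The closest discrete unique continuation results are those of Buhovsky, Logunov, Malinnikova and Sodin [6] and of Bou-Rabee, Cooperman and Ganguly [4]. The latter also use the non-crossing of level sets. Both assume that a harmonic function is bounded on most of a box, and obtain bounds exponential in its radius. Our hypothesis is spectral, and our doubling constant does not depend on the radius.

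For spectral partitioning, Spielman and Teng [16] show that some threshold of the Fiedler vector gives a good cut in a bounded-degree planar graph. Guattery and Miller [13] show that spectral bisection can nevertheless be poor. Theorem 2.2 controls the threshold zero inside grid patches. Our examples are wide relatives of those in [13].

Several tools are borrowed. The relation between growth and sign changes goes back to Gelfond. It is used by Nazarov, Polterovich and Sodin [15] together with division by a positive solution and a conjugate function. Representing edges by rectangles is due to Brooks, Smith, Stone and Tutte [5], and we apply the length–area method [1] to these rectangles. Lemma A.5 combines the holomorphic extension of discrete solutions [12] with zero counting as in [11].

## 4 Conclusion

On graphs of bounded genus, low-frequency eigenvectors give locally consistent directions on square-grid patches, apart from a small proportion of the volume. This remains true where the eigenvectors are extremely small, and it can fail without a bound on the genus.

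The results concern each eigenvector separately. They do not say that different eigenvectors give independent directions, or that a gradient is nonzero on a given patch. We do not know whether the factor $\log R$ or the power of $k$ in theorem 2.3 is optimal. Patches of irregular meshes are also left open.

## A Appendix - Mathematical proofs

### A.1 Preliminaries

Constants $C,c>0$ depend only on $\Lambda$ and may change between lines. In a patch of radius $R'=10R$, let $I=Q_{R'-1}$, and let $\bar I$ be $Q_{R'}$ without its four corners. Put
$$L_wf(x)=\sum_{y\sim x}w_{xy}(f(x)-f(y)),\qquad \mathcal E(f,h)=\sum_{xy\in E}w_{xy}(f(x)-f(y))(h(x)-h(y)),$$
and $\mathcal E(f)=\mathcal E(f,f)$. A function is harmonic where $L_wf=0$ and subharmonic where $L_wf\le0$. We use three standard estimates for uniformly elliptic weights on the grid [3, 10].

- **(H)** If $h\ge0$ on $Q_{2r}$ is harmonic on $Q_{2r-1}$, then $\max_{Q_r}h\le C\min_{Q_r}h$.
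- **(M)** If $f\ge0$ on $Q_r$ is subharmonic on $Q_{r-1}$, then $f(0)^2\le Cr^{-2}\sum_{Q_r}f^2$.
- **(T)** If $f$ is supported in $I$, then $\max|f|\le CR^2\max_I|L_wf|$. This is the bound on the mean exit time.

**Removing the potential.** Suppose that $|U|\le cR^{-2}$ on $I$. By (T) and the contraction principle, there is a function $\psi$ with
$$\psi=1\text{ off }I,\qquad H\psi=0\text{ on }I,\qquad |\psi-1|\le CR^2\max_I|U|\le\tfrac12. \tag{1}$$
If $U\le0$ on $I$, the maximum principle gives $\psi\ge1$. The operator $\operatorname{diag}(\psi)H\operatorname{diag}(\psi)$ has weights $w_{xy}\psi(x)\psi(y)$ and potential $\psi\cdot H\psi$, which vanishes on $I$. It annihilates $\phi/\psi$. By Sylvester's law of inertia, it has as many negative eigenvalues as $H$.

### A.2 Proof for theorem 2.1 (Doubling inequality)

Let $d(x)=R'+1-|x|_\infty$. For an exponent $\beta$ chosen below, define
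$$\|f\|^2=R'^{-2}\sum_{x\in\bar I}\big(d(x)/R'\big)^\beta f(x)^2 .$$
Let $\mathcal H$ be the space of functions on $\bar I$ that are harmonic on $I$. Distances to $\mathcal H$ refer to this norm.

**Lemma A.1 (Distance from harmonic functions).** *For a suitable $\beta=\beta(\Lambda)$, every $f\ge0$ that vanishes on $Q_R$ satisfies $\operatorname{dist}(f,\mathcal H)^2\ge c_1\|f\|^2$, where $c_1=c_1(\Lambda)>0$.*

*Proof.* Let $h\in\mathcal H$, with negative part $h_-$. For $x\in\bar I$ put
$$\mathcal N_a(x)=\{y\in\bar I:\ |y-x|_\infty\le a\,d(x),\ d(y)\ge d(x)/a\},\qquad m_x=\max_{\mathcal N_6(x)}h_- .$$
Since $h_-$ is subharmonic, (M) gives $m_x^2\le Cd(x)^{-2}\sum_{\mathcal N_{12}(x)}h_-^2$. For $d(x)\le100$ this inequality is trivial.

The function $h+m_x$ is nonnegative on $\mathcal N_6(x)$. Hence
$$|h(x)|\le C\big(|h(y)|+m_x\big)\qquad\text{for all }y\in\mathcal N_3(x)\cap I. \tag{2}$$
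For $d(x)>100$, this follows from (H) along a bounded chain of boxes of radius about $d(x)/12$. For $d(x)\le100$, follow a path of bounded length from $y$ to $x$ whose nodes, except possibly $x$, lie in $\mathcal N_3(x)\cap I$. Harmonicity and nonnegativity show that $h+m_x$ grows by at most a constant factor at each step.

If $d(x)>(R'+1)/4$, take $y=0$ in (2). Otherwise $\mathcal N_3(x)$ contains at least $d(x)^2$ nodes $y$ with $d(y)\ge2d(x)$, and we average the square of (2) over them. For each $y$, the sum of $d(x)^{-2}$ over all $x$ with $y\in\mathcal N_{12}(x)$ is bounded. Multiplying by the weight and summing over $x$ therefore gives
$$\|h\|^2\le C2^{-\beta}\|h\|^2+C_\beta\big(\|h_-\|^2+h(0)^2\big),$$
with $C$ independent of $\beta$. Fix $\beta$ so that $C2^{-\beta}\le\frac12$.

Now $h_-\le|f-h|$ because $f\ge0$. Also $|h(0)|\le C\|f-h\|$, by (M) applied to $|h|$ on $Q_R$. Thus $\|f\|\le\|f-h\|+\|h\|\le C\|f-h\|$. ∎

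Fix $C/R$-Lipschitz cutoffs $\zeta,\eta:V\to[0,1]$ such that $\zeta=1$ on $Q_{6R}$, $\zeta=0$ off $Q_{7R-1}$, $\eta=1$ on $Q_{7R}$, and $\eta=0$ off $Q_{8R}$. Note that $\mathcal E(\zeta)\le C$.

**Lemma A.2 (Courant's theorem with a threshold).** *There is $K_0=K_0(\Lambda)$ with the following property. Let $H$ have at most $k$ negative eigenvalues and zero potential on $I$. Let $Hu=0$, and let $t>0$ satisfy $t\ge\max_{Q_R}|u|$. Then at most $Ck$ components of $\{u>t\zeta\}$ in $G$ contain a node of $Q_{5R}$ where $u\ge K_0t$.*

*Proof.* Let $P_1,\dots,P_p$ be these components, and put $f_i=(u-t\zeta)1_{P_i}$. The $f_i$ are nonnegative and vanish on $Q_R$. Their supports are disjoint and non-adjacent, so they are orthogonal both for $\|\cdot\|$ and for the form $\langle f,Hf\rangle$.

The function $(u-t)_+1_{P_i}$ is subharmonic on $I$ and is at most $f_i$. By (M),
$$\|f_i\|\ge c(K_0-1)t. \tag{3}$$

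*Cost of the cut.* We have $u-t\zeta\le0$ at the outer neighbours of $P_i$, so $Hf_i\le-tH\zeta$ on $P_i$. Multiply by $f_i$ or by $\eta^2f_i$ and sum. Since $\eta=1$ on every edge where $\zeta$ varies, both $\langle f_i,Hf_i\rangle$ and $\mathcal E(f_i,\eta^2f_i)$ are at most
$$-t\,\mathcal E(\eta f_i,\zeta)\le Ct\,\mathcal E(\eta f_i)^{1/2}.$$
The identity
$$\mathcal E(\eta f_i)=\mathcal E(f_i,\eta^2f_i)+\sum_{xy\in E}w_{xy}f_i(x)f_i(y)(\eta(x)-\eta(y))^2$$
then gives $\mathcal E(\eta f_i)\le C(t^2+\|f_i\|^2)$. Using (3) and orthogonality, we obtain
$$\langle f,Hf\rangle\le\frac C{K_0}\|f\|^2\qquad\text{for }f\in\operatorname{span}(f_1,\dots,f_p). \tag{4}$$

*Gain from smoothing.* On this span, the quadratic form $\operatorname{dist}(f,\mathcal H)^2$ has eigenvalues in $[0,1]$ relative to $\|f\|^2$. Its trace is at least $c_1p$ by lemma A.1. It is therefore at least $\frac12c_1\|f\|^2$ on a subspace $Y$ of dimension at least $\frac12c_1p$.

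For $f\in Y$, let $Tf$ be the function supported in $I$ such that $f-Tf$ is harmonic on $I$. The Poincaré inequality gives $\mathcal E(Tf)\ge c\|Tf\|^2\ge c\|f\|^2$. By (4),
$$\langle f-Tf,H(f-Tf)\rangle=\langle f,Hf\rangle-\mathcal E(Tf)\le(C/K_0-c)\|f\|^2 .$$
For large $K_0$ this is negative for every nonzero $f\in Y$. Hence $\dim Y\le k$. ∎

We next extend functions from the nodes to the solid patch. Fix a smooth even function $\omega$ that equals $1$ on $[0,\frac14]$, has negative derivative on $(\frac14,\frac34)$, vanishes on $[\frac34,\infty)$, and satisfies $\omega(s)+\omega(1-s)=1$ on $[0,1]$. Put
$$\tilde u(X,Y)=\sum_{i,j}u(i,j)\,\omega(X-i)\,\omega(Y-j).$$
In each unit square, $\tilde u$ is monotone on every horizontal or vertical segment.

**Lemma A.3 (Growth creates ridges).** *Let $u$ be harmonic on $I$, with $|u|\le1$ on $Q_R$ and $\max_{Q_{3R}}|u|\ge e^N$, where $C\le N\le R$. Then there are numbers $t\in[1,e^N]$, $K\ge e^{cN}$ and $m\ge cN$, a simple arc $\gamma\subset S_{5R}$ on which $|\tilde u|\le t$, and paths $\pi_1,\dots,\pi_{2m}$ in $S_{5R}$ such that:*

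1. *The paths start at distinct points of $\gamma$, in order. They leave $\gamma$ on the same side and do not return to it.*
2. *Along $\pi_j$, the function $(-1)^j\tilde u$ is positive and nondecreasing.*
3. *The parts of the paths where $|\tilde u|<Kt$ are disjoint simple arcs, and each path ends at a node where $|u|\ge Kt$.*

*Proof.* **Step 1: a map to the complex plane.** Define $u^*$ on the unit squares by
$$u^*(\text{left})-u^*(\text{right})=w_{xy}(u(y)-u(x))$$
across each oriented edge from $x$ to $y$. This is consistent because $u$ is harmonic. Interpolate $u^*$ from the centres of the squares using $\omega$, and put $f=\tilde u+i\tilde u^*$. This map is smooth on $S_{6R}$.

Tile the plane by closed *cells* of side $\frac12$ centred on $\frac12\mathbb Z^2$. On a cell centred at a node, $\tilde u$ is constant. On a cell centred in a unit square, $\tilde u^*$ is constant. The others are *edge cells*. On an edge cell, $f$ is either constant or an orientation-preserving homeomorphism onto an axis-parallel rectangle with aspect ratio in $[\Lambda^{-1},\Lambda]$.

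Thus the Jacobian of $f$ is nonnegative everywhere. It follows that $\arg f$ is monotone along each regular level curve of $|f|$, and $|f|$ is monotone along each regular level curve of $\arg f$. We also note that a connected set of diameter at least $R/4$ meets at least $c_2R$ edge cells, for an absolute $c_2>0$.

**Step 2: short crossings are rare.** Measure lengths in $\mathbb C\setminus\{0\}$ by $|dz|/|z|$, and let $\alpha$ be small. Consider one of the rectangles.

The radii $t$ for which the circle $|z|=t$ meets the rectangle in some component of length less than $\alpha$ have $dt/t$-measure at most $C\alpha$. Indeed, if such a component ends on two different sides, the bounded aspect ratio puts a corner within distance $C\alpha$ of it. If it ends twice on one side, then $t$ is within a factor $1+C\alpha$ of the distance from $0$ to the line containing that side.

The argument with corners also applies to lines. The angles $\theta$ for which $e^{i\theta}\mathbb R\setminus\{0\}$ meets the rectangle in some component of length less than $\alpha$ have measure at most $C\alpha$.

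**Step 3: a curve that winds many times.** By Caccioppoli's inequality, the energy of $u$ in $Q_{R/2}$ is at most $C$. Some row of vertical edges in this box therefore has energy at most $C/R$. By Cauchy–Schwarz, $u^*$ varies by at most $C$ along this row. After adding a constant to $u^*$, we have $|f|\le C_0$ on a segment $\Gamma_0\subset S_R$ of length at least $R/2$, where $C_0\ge1$. The maximum principle gives a path $\Gamma_1$ from $Q_{3R}$ to $\partial S_{4R}$ on which $|f|\ge|\tilde u|\ge e^N$.

Let $S=S_{4R+1/4}$, which is a union of cells. Take $\alpha=cN/R$ with $c$ small. Averaging step 2 over $t\in[2C_0,e^N/2]$, we find $t$ for which at most $CR^2\alpha/N\le c_2R/2$ cells have a short circular component. By Sard's theorem, we may also take $t$ to be a regular value of $|f|$ and of its restriction to $\partial S$, and different from the values of $|f|$ at cell corners.

The set $\{|f|=t\}\cap S$ consists of finitely many disjoint closed curves and crosscuts. The regions they bound are arranged in a tree, so one curve $\gamma$ separates $\Gamma_0$ from $\Gamma_1$. Its diameter is at least $R/4$. Otherwise it would lie in a small square whose complement in $S$ is connected and meets both $\Gamma_0$ and $\Gamma_1$.

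In each edge cell of $S$ that it meets, $\gamma$ contains the preimage of a whole circular component. At least $c_2R/2$ of these have length at least $\alpha$. So $\arg f$ changes monotonically by at least $c_2R\alpha/2$ along $\gamma$.

**Step 4: ridges.** Let $\alpha'$ be a small constant multiple of $\alpha$. By step 2, choose $\theta\in(-\pi/4,\pi/4)$ so that the line $e^{i\theta}\mathbb R$ has at most $CR^2\alpha'$ components shorter than $\alpha'$, counted over all edge cells of $S_{6R}$. We may assume that this line avoids the nonzero values at cell corners. We may also assume that $\theta$ and $\theta+\pi$ are regular values of $\arg f$ and of its restriction to $\gamma$.

There are $p\ge cR\alpha$ successive interior points of $\gamma$ at which $\arg f$ is alternately $\theta$ and $\theta+\pi$. From each of them, follow the level curve of $\arg f$ into $\{|f|>t\}$. The modulus increases strictly at first and never decreases. These curves therefore cannot close up, return to $\gamma$, or meet each other. They avoid the zeros of $f$, so each reaches $\partial S_{5R}$, where we stop it.

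Call a curve *slow* if $\log|f|$ increases along it by less than $c_2R\alpha'/2$. Each curve crosses at least $c_2R$ edge cells lying strictly between $\partial S$ and $\partial S_{5R}$. In each of them it contains the preimage of a whole component of the line. A slow curve thus uses at least $c_2R/2$ short components, and no component is used twice. So there are at most $CR\alpha'$ slow curves. We choose $\alpha'/\alpha$ so that this is at most $p/4$.

The remaining curves contain an alternating subsequence of length at least $p/2$. We trim it to even length, starting with a curve on which $\tilde u<0$. On all these curves $|\tilde u|=|f|\cos\theta$, so they end with $|\tilde u|\ge Kt$, where $K=\frac12e^{c_2R\alpha'/2}$. Extend each to a corner of its last unit square without decreasing $|\tilde u|$. If $\gamma$ is closed, delete a small arc between the last starting point and the first. ∎

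**Lemma A.4 (Ridges cannot all reconnect).** *Let $\gamma$ and the paths $\pi_j$ be as in lemma A.3. Let $X^+,X^-\subset\Sigma\setminus\gamma$ have disjoint closures in $\Sigma\setminus\gamma$, and contain respectively the even and the odd paths without their starting points. Then the paths meet at least $m+1-2g$ components of $X^+$ and $X^-$ in total.*

*Proof.* Enlarge $X^\pm$ to disjoint open sets. This can only merge components. Suppose that the paths now meet $p$ components. In each of them, join the initial segments of its paths by a tree. Contract $\gamma$ to a vertex $o$, and contract each tree apart from its edges at $o$.

We obtain a connected bipartite multigraph on $\Sigma$ with $p+1$ vertices and $2m$ edges. Cyclically consecutive edges at $o$ have opposite signs, so they lead to different vertices. Every facial walk therefore has length at least $4$, and there are at most $m$ such walks. Euler's formula gives $(p+1)-2m+m\ge2-2g$. ∎

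*Proof of theorem 2.1.* By (1), after changing constants, we may assume that the potential vanishes on $I$. Let $N=C(k+g+1)\le R$ with $C$ large, and suppose that the inequality fails. Then a multiple $u$ of $\phi$ satisfies the hypotheses of lemma A.3, and $K\ge K_0$.

Let $X^+$ consist of the even paths and the drawings of the components of $\{u>t\zeta\}$ that contain their ends. Define $X^-$ in the same way from the odd paths and $-u$. Inside $S_{5R}$ these components lie in $\{\tilde u>t\}$ and $\{\tilde u<-t\}$ respectively. They therefore avoid $\gamma$ and the paths of the other sign.

Lemmas A.4 and A.2 give $m+1-2g\le C'k$, with $C'$ depending only on $\Lambda$. Since $m\ge cN$, this is impossible for large $C$. ∎

### A.3 Proof for theorem 2.2 (Local size of the sign cut)

**Lemma A.5 (Growth controls turning).** *Let $W:Q_{2r}\to\mathbb R^q$, $q\le4$, satisfy $LW=\mu W$ on $Q_{2r-1}$, where $0\le\mu\le1/(8r^2)$. Suppose that $\max_{Q_{2r}}|W|\le e^N\max_{Q_r}|W|$ with $N\ge1$. Then $\hat W=W/(|W|_1+\epsilon)$ satisfies*
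$$\sum_{\text{edges }xy\text{ of }Q_r}|\hat W(x)-\hat W(y)|_1\le CNr .$$

*Proof.* We may assume that $W\ne0$. The Dirichlet problem for $L-\mu$ on the box has a unique solution. By separation of variables, $W$ is the sum of four terms, one for each side, of the form
$$\sum_{j=1}^{4r-1}a_j\sin\frac{\pi j(X+2r)}{4r}\cdot\frac{\sinh\kappa_j(Y+2r)}{\sinh4r\kappa_j},\qquad 2\cosh\kappa_j-2=4\sin^2\frac{\pi j}{8r}-\mu .$$
Here $|a_j|\le2\max|W|$, and $\kappa_j$ is comparable to $j/r$. For complex $X,Y$ within $cr$ of $[-r,r]$, the $j$-th term is at most $Ce^{-cj}\max|W|$. So $W$ extends holomorphically to this region.

Append the constant coordinate $\epsilon$ to $W$. The extension is then bounded by $B=Ce^N\max_{Q_r}|W|$, and it suffices to bound the variation of $W/|W|_1$.

We use the following form of Jensen's formula. Let $\varphi$ be holomorphic and bounded by $B$ within $cr$ of $[-r,r]$, with $|\varphi|\ge Be^{-a}$ at some point of $[-r,r]$. Then $\varphi$ has at most $Ca$ zeros $z_i$ within $cr/2$ of this segment, and
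$$\log\frac B{|\varphi(s)|}\le Ca+\sum_i\log\frac{4r}{|s-z_i|}\qquad(-r\le s\le r). \tag{5}$$
To see this, write $\log(B/|\varphi|)$ as the sum of the Green functions with poles $z_i$ and a nonnegative remainder, harmonic within $cr/2$ of the segment. Each Green function is bounded below on the segment, and Harnack's inequality applies to the remainder.

Let $X=x_0$ be a column on which $\max_{Q_r}|W|$ is attained. Apply (5) to a largest coordinate of $W$ on this column, and put $a_y=\log(B/|W(x_0,y)|)$. At most $CN$ integers $y$ lie within distance $1$ of a zero, and their rows contribute at most $CNr$. For the other rows, (5) gives $\sum_ya_y\le CNr$.

Fix one of these other rows, and let $\xi$ be a uniformly random unit vector. The expectation of $\log(B/|\xi\cdot W(x_0,y)|)$ is at most $a_y+C$. Hence $\xi\cdot W(\cdot,y)$ has on average at most $C(1+a_y)$ zeros in $[-r,r]$. In particular, $W$ vanishes at no more than $C(1+a_y)$ nodes of the row.

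For two nonzero vectors at angle $\theta$, the probability that their products with $\xi$ have opposite signs is $\theta/\pi$. The angles between consecutive nonzero values on the row therefore sum to at most $C(1+a_y)$. The variation of $W/|W|_1$ on the row obeys the same bound. Sum over the rows, and repeat the argument for the columns. ∎

*Proof of theorem 2.2.* If $R<C(k+g+1)$, the claim is trivial. Otherwise apply theorem 2.1 to $L-\lambda_kM$, and then lemma A.5 with $W=\phi_k$ and $\epsilon=0$. ∎

### A.4 Proof for theorem 2.3 (Coherence)

Write $\phi=\phi_k$ and $\lambda=\lambda_k$. Let $c_0$ be a small absolute constant and $C_1$ a large one. Suppose that
$$r\ge2,\qquad\lambda r^2\le c_0,\qquad N:=C_1(k+g+\log r)\le r. \tag{6}$$
For a patch of radius $10r$, let $s_1$ and $s_3$ be the oscillations of $\phi$ on $Q_r$ and $Q_{3r}$. Call the patch *bad* if $s_3>e^Ns_1$, and *good* otherwise.

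**Lemma A.6 (Bad patches are rare).** *A family of disjoint bad patches has at most $C\operatorname{vol}(G)/r^3$ members.*

*Proof.* **Step 1: normalization.** In a bad patch, the equation at the centre gives $\lambda|\phi(0)|\le4s_1$. Theorem 2.1 gives $s_3\le2e^{C(k+g)}(|\phi(0)|+s_1)$. It follows that
$$s_1>0,\qquad|\phi(0)|\ge e^{N/2}s_1,\qquad\lambda\le4e^{-N/2}\le r^{-10}. \tag{7}$$
By treating the two signs separately, we may assume that $\phi(0)>0$ in every patch of the family.

Construct $\psi$ as in (1) in all these patches at once, for $H=L-\lambda M$. Then $1\le\psi\le1+C\lambda r^2$. With the weights $w_{xy}=\psi(x)\psi(y)\in[1,4]$, the function $\Phi=\phi/\psi$ satisfies
$$L_w\Phi=q\Phi,\qquad0\le q(x)\le C\lambda r^2M_{xx}, \tag{8}$$
where $q=-\psi\cdot H\psi$ vanishes in the interiors of the patches.

In a given patch put $b=\Phi(0)$. We have $|\Phi-\phi|\le C\lambda r^2|\phi|$ and $\lambda|\phi(0)|\le4s_1$. So the oscillation of $\Phi$ is at most $s'=Cr^2s_1$ on $Q_r$, and at least $s_3/2-s'$ on $Q_{3r}$. Lemma A.3 therefore applies to $u=(\Phi-b)/s'$, with $r$ and $N/4$ in place of $R$ and $N$.

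Put $\tau=ts'$. By (7), for large $C_1$,
$$c\lambda r^2\le\tau/b\le1/20,\qquad m\ge k+6g+4,$$
and we may take $K=12r^6$ in every patch.

**Step 2: each bad patch touches many hills.** Choose a power of two $\delta$ with $\tau/b\le\delta<2\tau/b$, and put $h_i=(1+\delta)^i$ for $i\in\mathbb Z$. Let $i$ be minimal with $h_i\ge b+\tau$. Then
$$h_i\le b+6\tau,\qquad h_{i-4}<b-\tau. \tag{9}$$
We call $(\delta,i)$ the *type* of the patch.

Let $X$ be the union of the drawing of $G$ and the solid patches of the family. Extend $\Phi$ to $X$ as $\tilde\Phi$ on the patches, and monotonically on the other edges. A *hill of level $h$* is a component of $\{\tilde\Phi>h\}$ in $X$.

The ends of the odd paths lie in at most $k+1$ components of $\{\Phi<b-\tau\}$ in $G$. Indeed, the minimum of $\Phi$ on such a component is negative. Otherwise (8) and the minimum principle would make $\Phi$ constant on $G$. Each component therefore contains a weak negative nodal domain of $\phi$. By the discrete Courant theorem [9], a null vector of a Schrödinger operator with at most $k$ negative eigenvalues has at most $k+1$ weak nodal domains.

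Apply lemma A.4, adding these components to the odd paths and adding the hills of level $h_i$ to the even paths. The even paths end in at least $m-k-2g\ge4g+4$ different hills of level $h_i$. We say that the patch *touches* these hills. By (9), they all lie in one hill of level $h_{i-4}$, since they are connected through $\gamma$ and the even paths.

**Step 3: touched hills are large.** Let $P$ be the set of nodes of a touched hill. Put $f=(\Phi-h_i)1_P$ and $a=\max f$. Then $a\ge(K-6)\tau$, so
$$\frac a{h_i+a}\ge c\min(K\delta,1).$$
Since $\Phi$ takes negative values, $P\ne V$. A path from the maximum of $f$ to the complement of $P$ gives $\mathcal E(f)\ge a^2/\operatorname{vol}(P)$. On the other hand, $L_wf\le L_w\Phi$ on $P$, so (8) gives
$$\mathcal E(f)\le C\lambda r^2\,a(h_i+a)\operatorname{vol}(P).$$
Combining these inequalities,
$$\operatorname{vol}(P)\ge v_\delta:=c\left(\frac{\min(K\delta,1)}{\lambda r^2}\right)^{1/2}. \tag{10}$$

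**Step 4: counting.** Fix $\delta$. Suppose that $n_i\ge1$ patches have type $(\delta,i)$, and that they touch $p_i$ hills in total. The incidence graph of these patches and hills embeds in $\Sigma$: keep one path for each incidence, contract each arc $\gamma$, and join the entering paths inside each hill by a tree. This graph is simple and bipartite, so Euler's formula gives
$$(4g+4)n_i\le2(n_i+p_i)+4g .$$
Hence $n_i\le p_i$.

Now fix a residue of $i$ modulo $4$, and a finite range of $i$ containing all the levels involved. The hills of these levels with volume at least $v_\delta$ form a forest under inclusion. Its leaves are disjoint, so there are at most $\operatorname{vol}(G)/v_\delta$ of them. By step 2, every touched hill has a sibling. In a rooted forest, the number of vertices with a sibling is at most twice the number of leaves. Summing over the four residues gives
$$\sum_in_i\le8\operatorname{vol}(G)/v_\delta .$$

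Finally, sum over the powers of two $\delta\in[c\lambda r^2,1]$. By (10) and (7),
$$\sum_\delta\frac1{v_\delta}\le CK^{-1/2}+Cr\sqrt\lambda\,\log\frac1\lambda\le Cr^{-3}.\qquad∎$$

*Proof of theorem 2.3.* We may assume that $Z_R\ne\emptyset$ and that $R\ge C\sqrt k$, since turning is at most $8$. Tent functions on $k+1$ disjoint, non-adjacent squares of one patch show that $\lambda\le Ck/R^2$. Put
$$r=\big\lfloor\min\big(R/200,\sqrt{c_0/\lambda}\big)\big\rfloor,$$
so that $r+1\ge cR/\sqrt k$. If (6) fails, the claimed bound exceeds $8$ for a suitable $C$. We therefore assume (6).

Choose a maximal subset of $Z_R$ whose points are at graph distance at least $r$ from each other. Around each chosen point, take the central patch of radius $10r$. Every $x\in Z_R$ lies, with its neighbours, in the box $Q_r$ of one of these patches. Two of them can only meet if their centres are within distance $40r$, and each centre has a bounded number of other centres that close. The patches thus split into a bounded number of disjoint families.

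On a good patch, $F$ satisfies $LF=\mu F$ on $Q_{2r-1}$ with $\mu=\lambda$ or $\mu=4\lambda$, and
$$\max_{Q_{2r}}|F|\le2s_3\le2e^Ns_1\le Cre^N\max_{Q_r}|F| .$$
By lemma A.5, this patch contributes at most $CNr$ to the total turning. Each family has at most $\operatorname{vol}(G)/r^2$ members. A bad patch contributes at most $Cr^2$, and lemma A.6 bounds the number of bad patches. The total is at most $CN\operatorname{vol}(G)/r$, which proves the theorem. ∎

### A.5 Proof for corollary 2.4 (Directional kernels are local convolutions)

The row at $y$ of either aggregator has $\ell^1$ norm at most $2$, and is a $2$-Lipschitz function of $\hat F(y)$. Replace the factors of $B$ by those of $B^x$ one at a time. This bounds $|B_{x,:}-B^x_{x,:}|_1$ by $C_\rho$ times the total turning, within distance $\rho$ of $x$, of the at most $\rho$ eigenvectors involved. The nodes in this ball belong to $Z_{\lceil R/2\rceil}$, and each is counted for at most $C_\rho$ centres $x$. Theorem 2.3 completes the proof. ∎

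### A.6 Proof for theorem 2.5 (Lower bounds)

A path of $\ell$ nodes attached to a grounded node has lowest eigenvalue $\mu_\ell=2-2\cos\frac\pi{2\ell+1}$.

Take a grid of width $a$ and height $b$, and attach a path of $\ell$ nodes to each top node. The Laplacian of this planar *comb* splits into sectors of functions
$$\cos\big(\pi j(x-\tfrac12)/a\big)\,h(y),\qquad0\le j<a .$$
In sector $j$ it acts as the Laplacian of a path of $b+\ell$ nodes, plus the potential $\nu_j=2-2\cos(\pi j/a)$ on the first $b$ nodes. The lowest eigenvalue $\lambda$ of the sector is less than $\mu_\ell$ and increases strictly with $j$. When $\nu_j>\lambda$, its eigenvector is given on the grid by
$$\cos\big(\pi j(x-\tfrac12)/a\big)\cosh\big(\kappa(y-\tfrac12)\big),\qquad2\cosh\kappa-2=\nu_j-\lambda. \tag{11}$$

**(a)** Take $a=b=24R$ and $\ell=Ca$, with $C$ large enough for the potential condition. The second eigenvalue of every sector is at least $2-2\cos\frac\pi{b+\ell}>\mu_\ell$. So $\lambda_k$ is simple, and $\phi_k$ is (11) with $j=k$. Here $\kappa$ is comparable to $k/R$. In the central patch, moving up by $2R$ multiplies $|\phi_k|$ by at least $\frac12e^{2\kappa R}$, which gives the first claim.

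For $k=1$, consider a row with $a/2\le y\le3a/4$. The upward entry of $\hat F$ is at least $c$ at $x=a/4$ and at most $-c$ at $x=3a/4$. Each such row has total turning at least $c$ in $Z_R$, while the graph has $O(R^2)$ nodes.

**(b)** Take any $\ell\ge a$, and put $b=a\ell$ and $j=a/2$. Each sector with $j\ge1$ has only one eigenvalue below $\mu_\ell$, since $\nu_j>\mu_\ell$ and its functions vanishing on the top row have Rayleigh quotient at least $\mu_\ell$. Sector $0$ is a path of $(a+1)\ell$ nodes and has at most $a$ such eigenvalues. So (11) has index at most $2a$.

Up to a constant factor, this eigenvector equals
$$\sigma(x)\cosh\big(\kappa(y-\tfrac12)\big),\qquad2\cosh\kappa=4-\lambda, \tag{12}$$
where $\sigma$ repeats the signs $+,-,-,+$. At an interior node of the grid, the upward entry of $\hat F$ has sign $\sigma(x)$ and absolute value at least $c$. Every such node has a horizontal neighbour with the opposite sign. The turning is therefore at least $c$ away from the border of the grid. The attached paths contain a fraction at most $1/a$ of the nodes.

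**(c)** Take a grid of width $a$ and any height $b\ge a$. Split its top row into two classes according to $\sigma$. Make each class the set of leaves of a complete binary tree, and attach to each root a path of $\ell=\lceil4b\sqrt a\rceil$ nodes. One tree can be drawn in the plane above the grid. The other needs at most $a/2$ handles, all placed outside the grid. The added nodes form a fraction $O(a^{-1/2})$ of the graph.

The grid and the trees have at most $2ab$ nodes, each within distance $2b$ of a root. A function vanishing at both roots therefore has Rayleigh quotient at least
$$\min\big(1/(4ab^2),\,\mu_\ell\big)=\mu_\ell .$$

Extend the height and the sign $\sigma$ to the trees and the paths. Let $\mathcal S$ be the space of functions of the height, and let $\mathcal A=\sigma\mathcal S$. These spaces are orthogonal and invariant under $L$. Functions orthogonal to both vanish at the roots. Within each of $\mathcal S$ and $\mathcal A$, vanishing at the roots is a single linear condition. So the spectrum below $\mu_\ell$ consists of $0$, from $\mathcal S$, and at most one eigenvalue from $\mathcal A$.

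There is such an eigenvalue. The two path ground states, taken with opposite signs, form an element of $\mathcal A$ that has Rayleigh quotient $\mu_\ell$ and is not an eigenvector. Hence $\lambda_1$ is simple and $\phi_1\in\mathcal A$. On the grid $\phi_1$ has the form (12), and the argument of (b) applies. ∎
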